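# A SHORT PROOF OF LOSS CONTRACTION FOR OPERATOR NETWORKS WITH VARIATIONAL LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem that gradient descent contracts the variational loss of an operator network, at a rate controlled by the condition number of the Galerkin matrix $\boldsymbol A$. The existing proof imports a tensor-based bound on the network Hessian and then estimates the Hessian of the loss twice. We replace these steps by one forward pass along a line in parameter space and one expansion of a square. The only results quoted are two textbook facts about Gaussian matrices. We recover the original rate under the original hypotheses. The same argument lowers the failure probability from $2(L+1)/m$ to $L/m^8$, for depth $L$ and width $m$, and shows that the explicit dependence on the number of basis functions can be removed.

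## 1 INTRODUCTION

Operator networks approximate the map from the data of a partial differential equation (PDE) to its solution. In methods such as ULGNET (Choi et al., 2023) and FEONet (Lee et al., 2023), the network predicts the coefficients of the solution in a fixed basis. It is trained on the residual of a Galerkin system $\boldsymbol A\alpha=\boldsymbol g$, so no precomputed solutions are needed.

The training of these networks is analyzed in *Understanding Optimization of Operator Networks with Variational Loss for Solving PDEs*, which we cite as [UO]. Its main result, Theorem 3.4, gives an explicit contraction factor for a step of gradient descent (GD). The proof follows the Restricted Strong Convexity (RSC) analysis of Banerjee et al. (2022) and quotes their bound on the network Hessian. That bound in turn rests on the tensor estimates of Liu et al. (2020). A complete verification therefore runs through three papers.

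This paper proves the theorem directly from the definition of the network. The contributions are the following.

- We bound the network and its first two directional derivatives by three scalar recursions. No mixed derivatives between layers, backward pass or tensor norms are needed.

- We obtain both RSC and smoothness from one exact identity, without differentiating the loss twice.

- We deduce the theorem for all step sizes in its stated range, including the endpoint $2/\gamma$, with no relation imposed between the width, the input dimension and the sample size.

Appendix A credits the techniques used, and Appendix B contains the complete proof.

## 2 PRELIMINARY

We first fix the model and the loss. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

### 2.1 NEURAL NETWORKS

For an input $\omega\in\mathbb R^{m_0}$, the network of depth $L\ge1$ and width $m_1=\dots=m_L=m$ is

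$$
\alpha^{(0)}=\omega,\qquad \alpha^{(l)}=\phi\Big(\frac{\boldsymbol W^{(l)}\alpha^{(l-1)}}{\sqrt{m_{l-1}}}\Big)\quad(1\le l\le L),\qquad \widehat\alpha(\omega;\theta)=\frac{\boldsymbol V\alpha^{(L)}}{\sqrt m}\in\mathbb R^N .
$$

The vector $\theta\in\mathbb R^p$ lists the entries of $\boldsymbol W^{(1)},\dots,\boldsymbol W^{(L)},\boldsymbol V$.

We treat the training inputs $\omega_1,\dots,\omega_M$ together. For a family of vectors $y=(y_i)_{i=1}^M$, put

$$
|y|=\Big(\frac1M\sum_i\|y_i\|^2\Big)^{1/2},\qquad |y|_4=\Big(\frac1M\sum_i\|y_i\|^4\Big)^{1/4}.
$$

The first norm comes from the inner product $\langle y,y'\rangle=\frac1M\sum_i y_i^\top y_i'$. Matrices, the activation $\phi$ and the entrywise product $\odot$ act on a family member by member. Jensen's inequality and $\|y_i\odot y_i\|\le\|y_i\|^2$ give

$$
|y|\le|y|_4,\qquad |y\odot y|\le|y|_4^2. \tag{1}
$$

We write $F(\theta)=(\widehat\alpha(\omega_i;\theta))_{i=1}^M$. Its first and second derivatives in the direction $h$ are $J(\theta)h$ and $\partial_h^2F(\theta)$.

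### 2.2 OPERATOR NETWORK WITH THE VARIATIONAL LOSS

Discretizing a linear elliptic PDE with $N$ basis functions gives an invertible matrix $\boldsymbol A\in\mathbb R^{N\times N}$ and a load vector $\boldsymbol g_i$ for each input. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of $\boldsymbol A$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. With $\alpha^*=(\boldsymbol A^{-1}\boldsymbol g_i)_{i=1}^M$, the empirical loss, normalized as in the proofs of [UO], is

$$
\mathcal L(\theta)=\frac1{2M}\sum_{i=1}^M\|\boldsymbol A\widehat\alpha(\omega_i;\theta)-\boldsymbol g_i\|^2=\frac12\big|\boldsymbol A(F(\theta)-\alpha^*)\big|^2 .
$$

## 3 RESTRICTED STRONG CONVEXITY

This section states two lemmas and the main theorem. It then discusses the constants and compares the argument with the earlier one.

### 3.1 LOSS CONTRACTION IN THE OPERATOR NETWORK

Fix positive radii $\rho<\sqrt m$, $\rho_1$ and $\rho_2$. The assumptions are those of [UO].

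**Assumption 1** (Activation). *The function $\phi$ is twice differentiable, with $|\phi'|\le1$ and $|\phi''|\le\beta_\phi$.*

**Assumption 2** (Initialization). *At $\theta_0$ we have $\|\boldsymbol V_0\|=1$, and each $\boldsymbol W_0^{(l)}$ has independent $\mathcal N(0,\sigma_0^2)$ entries, where*

$$
\sigma_0=\frac{1-\rho/\sqrt m}{2\big(1+2\sqrt{\log m}/\sqrt m\big)} .
$$

**Assumption 3** (Inputs). *Every input satisfies $\|\omega_i\|^2\le m_0$.*

In [UO] one has $m_0=M$; here $m_0$ is arbitrary.

**Definition 3.1.** *Let*

$$
\begin{aligned}
B&=\{\theta:\ \|\boldsymbol W^{(l)}-\boldsymbol W_0^{(l)}\|\le\rho\ \text{ for all } l,\ \ \|\boldsymbol V-\boldsymbol V_0\|\le\rho_1\},\\
B^{Euc}_{\rho_2}(\bar\theta)&=\{\theta:\ \|\theta-\bar\theta\|\le\rho_2\},\\
Q_q(\bar\theta)&=\{\theta:\ |J(\bar\theta)(\theta-\bar\theta)|^2\ge q\|\theta-\bar\theta\|^2\}.
\end{aligned}
$$

The compact convex set $B$ is the ball $B^{Spec}_{\rho,\rho_1}(\theta_0)$ of [UO]. The cone $Q_q$ is the one used in the proofs there; Section 3.3 treats the variant printed in its definition. We also set

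$$
a=1+L|\phi(0)|,\qquad b=1+\rho_1,\qquad c^*=Na^2b^2+|\alpha^*|^2 .
$$

**Lemma 3.2** (Network bounds). *Let $\varrho=a(1+b\sqrt L)$ and $c_H=abL(4+\beta_\phi aL)$. Under Assumptions 1–3, with probability at least $1-Lm^{-8}$, all $\theta\in B$ and $h\in\mathbb R^p$ satisfy*

$$
|F(\theta)|\le ab,\qquad |J(\theta)h|\le\varrho\|h\|,\qquad |\partial_h^2F(\theta)|\le\frac{c_H}{\sqrt m}\|h\|^2 .
$$

*Proof.* See Appendix B.1. $\square$

To match the constants of [UO], put $R=\sqrt{2c^*}$, $G=\varrho\sqrt N$ and $H=c_H\sqrt{N/m}$. On the event of Lemma 3.2,

$$
|F(\theta)-\alpha^*|\le R,\qquad |J(\theta)h|\le G\|h\|,\qquad |\partial_h^2F(\theta)|\le H\|h\|^2\qquad(\theta\in B,\ h\in\mathbb R^p). \tag{2}
$$

The rest of the argument is deterministic and uses only (2).

**Lemma 3.3** (Two-sided expansion). *Assume (2). Let $\theta,\theta+h\in B$, and let $\xi$ be either of these two points. Then $\mathcal E=\mathcal L(\theta+h)-\mathcal L(\theta)-\nabla\mathcal L(\theta)^\top h$ satisfies*

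$$
\sigma_{\min}^2\big(|J(\xi)h|^2-GH\|h\|^3\big)-\sigma_{\max}^2RH\|h\|^2\ \le\ 2\mathcal E\ \le\ \gamma\|h\|^2,
$$

*where*

$$
\gamma=\sigma_{\max}^2(G^2+RH)=\sigma_{\max}^2\Big(\varrho^2N+\frac{c_H\sqrt{2Nc^*}}{\sqrt m}\Big).
$$

*Proof.* See Appendix B.2. $\square$

We can now state the main theorem of [UO]. As there, the gradient must be nonzero for $q_t$ to be defined.

**Theorem 3.4** (Contraction of the variational loss). *Let $\theta_{t+1}=\theta_t-\frac{w_t}{\gamma}\nabla\mathcal L(\theta_t)$ with $0<w_t\le2$. When $\theta_t\in B$ and $\nabla\mathcal L(\theta_t)\ne0$, define*

$$
q_t=\frac{|J(\theta_t)\nabla\mathcal L(\theta_t)|^2}{\|\nabla\mathcal L(\theta_t)\|^2},\qquad B_t=Q_{q_t}(\theta_t)\cap B\cap B^{Euc}_{\rho_2}(\theta_t),
$$

$$
\theta^*\in\operatorname*{argmin}_{B}\mathcal L,\qquad \bar\theta_{t+1}\in\operatorname*{argmin}_{B_t}\mathcal L,\qquad \delta_t=\frac{\mathcal L(\bar\theta_{t+1})-\mathcal L(\theta^*)}{\mathcal L(\theta_t)-\mathcal L(\theta^*)} .
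$$

*Under Assumptions 1–3, with probability at least $1-Lm^{-8}\ge1-2(L+1)/m$, the following holds for all such $t$ simultaneously. If*

$$
\text{(A1)}\quad\theta_{t+1}\in B\cap B^{Euc}_{\rho_2}(\theta_t),\qquad\qquad \text{(A2)}\quad q_t>\frac{2\varrho c_HN\rho_2}{\sqrt m}+\kappa^2\frac{c_H\sqrt{2Nc^*}}{\sqrt m},
$$

*then $\delta_t\in[0,1)$ and*

$$
\mathcal L(\theta_{t+1})-\mathcal L(\theta^*)\le\big(1-r_tw_t(2-w_t)(1-\delta_t)\big)\big(\mathcal L(\theta_t)-\mathcal L(\theta^*)\big), \tag{3}
$$

*where*

$$
r_t=\frac{\kappa^{-2}\Big(q_t-\frac{2\varrho c_HN\rho_2}{\sqrt m}\Big)-\frac{c_H\sqrt{2Nc^*}}{\sqrt m}}{\varrho^2N+\frac{c_H\sqrt{2Nc^*}}{\sqrt m}}>0 .
$$

*The same implication holds for any other values of $\varrho$ and $c_H$ whenever (2) holds with those values.*

*Proof.* See Appendix B.3. $\square$

If (A1) is assumed at every step, as in [UO], then the condition $\theta_t\in B$ is automatic.

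### 3.2 THE CONSTANTS IN THE CONVERGENCE RATE

In [UO], $\varrho$ and $c_H$ are specified as constants for which each output coordinate has gradient norm at most $\varrho$ and Hessian norm at most $c_H/\sqrt m$. There $\varrho$ depends only on $L,\rho_1,\phi$, the constant $c_H$ is polynomial in $L$, and each coordinate is itself bounded by $ab$. Summing squares over the $N$ coordinates turns these bounds into (2). Theorem 3.4 therefore covers every admissible choice of the original constants, while Lemma 3.2 supplies an explicit choice with the required dependence.

The bounds of Lemma 3.2 contain no factor $\sqrt N$. Hence (2) also holds with

$$
R^2=2(a^2b^2+|\alpha^*|^2),\qquad G=\varrho,\qquad H=c_H/\sqrt m .
$$

With our explicit constants, the same proof thus gives Theorem 3.4 with $N$ replaced by $1$ in $c^*$, $\gamma$, (A2) and $r_t$. The discretization then affects $r_t$ only through $\kappa$, $|\alpha^*|$ and $q_t$.

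### 3.3 RELATION TO THE ORIGINAL PROOF

Table 1 compares the two routes. Most of the saving lies in the first two rows.

| Step | [UO] and the results it quotes | This paper |
|---|---|---|
| Network curvature | Hessian blocks for pairs of layers, $(2,2,1)$-norms of order-three tensors, and sup-norm bounds on backpropagated gradients | Three scalar recursions along a line |
| RSC and smoothness | Two estimates of the loss Hessian at an intermediate point, and a transfer of the Jacobian to the base point | The identity (6) |
| Contraction | Contraction toward the minimum on $B_t$, then conversion to the minimum on $B$ | Direct comparison of two decreases, (7) and (8) |

Table 1: The ingredients of the two proofs.

**The set $Q_q$.** Definition 3.1 of [UO] prints the condition $|J(\theta)(\theta-\bar\theta)|^2>q\|\theta-\bar\theta\|^2$. Its proofs instead evaluate $J$ at $\bar\theta$ and use $\theta_{t+1}\in Q_{q_t}(\theta_t)$, which requires a non-strict inequality.

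This correction is necessary, because the printed set can be empty. Take $N=1$, $\phi\equiv1$, $\alpha_i^*=2$, $\rho_1=\rho_2=3$ and $w_t=1$. Then $J$ is a constant rank-one map of norm $1$, and $q_t=1$. Condition (A1) holds, and so does (A2) for large $m$, but no point satisfies the strict inequality.

Our proof of (3) nevertheless applies to the printed set whenever $\bar\theta_{t+1}$ exists for it. One simply takes $\xi=\bar\theta_{t+1}$ when deriving (8).

## 4 CONCLUSION AND LIMITATIONS

The contraction theorem follows from three bounds on the network and the expansion of a square, and the three bounds follow from a forward pass. This gives a complete proof without any imported neural network estimates.

The result remains conditional, as in [UO]. We do not show that (A1) and (A2) persist during training. A uniform geometric rate follows from (3) when $r_tw_t(2-w_t)(1-\delta_t)$ stays bounded away from zero, which the theorem does not assert. Assumption 1 also excludes ReLU.

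## REFERENCES

[UO] *Understanding optimization of operator networks with variational loss for solving PDEs.* Manuscript.

A. Banerjee, P. Cisneros-Velarde, L. Zhu, and M. Belkin. Restricted strong convexity of deep learning models with smooth activations. arXiv:2209.15106, 2022.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

J. Choi, N. Kim, and Y. Hong. Unsupervised Legendre–Galerkin neural network for solving partial differential equations. *IEEE Access*, 2023.

P. Cisneros-Velarde, B. Shrimali, and A. Banerjee. Optimization for neural operators can benefit from width. *ICML*, 2025. arXiv:2502.00705.

D. Davis and D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.

D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 2019. arXiv:1605.00125.

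H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

J. Y. Lee, S. Ko, and Y. Hong. Finite element operator network for solving parametric PDEs. arXiv preprint, 2023.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

S. Mu and D. Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479, 2026.

B. A. Pearlmutter. Fast exact multiplication by the Hessian. *Neural Computation*, 1994.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications.* Cambridge University Press, 2012.

## A RELATED WORKS

**RSC in deep learning.** Theorem 3.4 is due to [UO], and the form of its conclusion goes back to Banerjee et al. (2022). Cisneros-Velarde et al. (2025) isolate the passage from RSC and smoothness to contraction as an abstract theorem. They verify its hypotheses for DeepONets and Fourier neural operators through Hessian estimates. Appendix B.3 is a condensed form of that passage, which is the classical Polyak–Łojasiewicz argument (see Karimi et al., 2016) restricted to $B_t$.

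**Directional derivatives and composite losses.** Propagating directional derivatives through a network is a standard device in automatic differentiation (Pearlmutter, 1994). The closest precedent we know for Appendix B.1 is Davis & Drusvyatskiy (2025, Section 4.2), who differentiate preactivations twice along a line to bound the loss Hessian in their study of spectral updates. Mu & Klabjan (2026) use layerwise recursions to obtain global smoothness bounds whose constants grow with the width. Linearizing only the inner map of a composite loss, as in Appendix B.2, is the idea behind Gauss–Newton and prox-linear methods (Drusvyatskiy & Paquette, 2019). Our contribution is to show that these elementary devices give the whole theorem, including the $m^{-1/2}$ curvature bound on all of $B$.

## B PROOFS

We quote two facts about a matrix $Z$ with independent standard Gaussian entries.

- **(G1)** If $\Phi$ is 1-Lipschitz in the Frobenius norm, then $\mathbb P(\Phi(Z)>\mathbb E\Phi(Z)+s)\le e^{-s^2/2}$ for $s\ge0$ (Boucheron et al., 2013, Theorem 5.6).
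- **(G2)** If $Z$ is $m\times m$, then $\mathbb E\|Z\|\le2\sqrt m$ (Gordon's theorem; Vershynin, 2012, Theorem 5.32).

### B.1 PROOF OF LEMMA 3.2

Let $x_l$ be the family $(\alpha^{(l)}(\omega_i)/\sqrt{m_l})_{i=1}^M$. Each member of $x_0$ has norm at most $1$, and the network reads

$$
z_l=\boldsymbol W^{(l)}x_{l-1},\qquad \sqrt m\,x_l=\phi(z_l),\qquad F=\boldsymbol Vx_L .
$$

**Weights.** Consider $Z\mapsto|Zx_0|_4$ on $m\times m_0$ matrices and $Z\mapsto\|Z\|$ on $m\times m$ matrices. Both are seminorms bounded by the Frobenius norm, so both are 1-Lipschitz. Both have Gaussian mean at most $2\sqrt m$: the first because $\mathbb E|Zx_0|_4^4\le m^2+2m$, and the second by (G2).

Take $s=4\sqrt{\log m}$, so that $\sigma_0(2\sqrt m+s)=\sqrt m-\rho$. By (G1) and a union bound, with probability at least $1-Lm^{-8}$, the $L$ numbers $|\boldsymbol W_0^{(1)}x_0|_4,\|\boldsymbol W_0^{(2)}\|,\dots,\|\boldsymbol W_0^{(L)}\|$ are at most $\sqrt m-\rho$. On this event the triangle inequality gives, throughout $B$,

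$$
|z_1|_4\le\sqrt m,\qquad \|\boldsymbol W^{(l)}\|\le\sqrt m\quad(l\ge2),\qquad \|\boldsymbol V\|\le b. \tag{4}
$$

**Values.** Since $\phi$ is 1-Lipschitz, $|x_l|_4\le|\phi(0)|+|z_l|_4/\sqrt m$. Induction using (4) gives $|x_l|_4\le1+l|\phi(0)|\le a$.

**First derivatives.** By homogeneity, let $h=(U_1,\dots,U_{L+1})$ have Euclidean norm $1$. Then $\sum_{l\le L}\|U_l\|\le\sqrt L$ and $\|U_{L+1}\|\le1$. Dots denote derivatives in the direction $h$. Since $\dot x_0=\ddot x_0=0$, no bound on $\|\boldsymbol W^{(1)}\|$ will be needed. From

$$
\dot z_l=U_lx_{l-1}+\boldsymbol W^{(l)}\dot x_{l-1},\qquad \sqrt m\,\dot x_l=\phi'(z_l)\odot\dot z_l
$$

we obtain

$$
\sqrt m\,|\dot x_l|_4\le|\dot z_l|_4\le a\|U_l\|+\sqrt m\,|\dot x_{l-1}|_4 .
$$

Summing over the layers gives $\sqrt m\,|\dot x_l|_4\le|\dot z_l|_4\le a\sqrt L$.

**Second derivatives.** Differentiating again,

$$
\sqrt m\,\ddot x_l=\phi''(z_l)\odot\dot z_l\odot\dot z_l+\phi'(z_l)\odot\big(2U_l\dot x_{l-1}+\boldsymbol W^{(l)}\ddot x_{l-1}\big).
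$$

By (1), (4) and the first-derivative bounds,

$$
\sqrt m\,|\ddot x_l|\le\beta_\phi a^2L+2a\sqrt L\,\|U_l\|+\sqrt m\,|\ddot x_{l-1}| .
$$

Summing gives $\sqrt m\,|\ddot x_L|\le\beta_\phi a^2L^2+2aL$.

**Output.** Finally, $\dot F=U_{L+1}x_L+\boldsymbol V\dot x_L$ and $\ddot F=2U_{L+1}\dot x_L+\boldsymbol V\ddot x_L$. Therefore

$$
|F|\le ab,\qquad |\dot F|\le a+ab\sqrt{L/m}\le\varrho,\qquad \sqrt m\,|\ddot F|\le2a\sqrt L+b(\beta_\phi a^2L^2+2aL)\le c_H .\qquad\square
$$

### B.2 PROOF OF LEMMA 3.3

Put $\Delta=F(\theta+h)-F(\theta)$. The segment from $\theta$ to $\theta+h$ lies in $B$. Hence (2), the mean value inequality and Taylor's inequality at either endpoint $\xi$ give

$$
|\Delta|\le G\|h\|,\qquad |\Delta-J(\xi)h|\le\tfrac12H\|h\|^2. \tag{5}
$$

Let $v=\boldsymbol A(F(\theta)-\alpha^*)$. Then $2\mathcal L(\theta+h)=|v+\boldsymbol A\Delta|^2$ and $\nabla\mathcal L(\theta)^\top h=\langle v,\boldsymbol AJ(\theta)h\rangle$. Expanding the square yields

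$$
2\mathcal E=|\boldsymbol A\Delta|^2+2\big\langle v,\ \boldsymbol A(\Delta-J(\theta)h)\big\rangle. \tag{6}
$$

By (2) and (5), the last term has absolute value at most $\sigma_{\max}^2RH\|h\|^2$. The first term lies between $\sigma_{\min}^2|\Delta|^2$ and $\sigma_{\max}^2G^2\|h\|^2$, and

$$
|\Delta|^2\ge|J(\xi)h|^2-2\,|J(\xi)h|\,|\Delta-J(\xi)h|\ge|J(\xi)h|^2-GH\|h\|^3 .
$$

Both inequalities of the lemma follow. $\square$

### B.3 PROOF OF THEOREM 3.4

By Lemma 3.2 it suffices to work under (2). The minimizers exist because $B$ and $B_t$ are compact and contain $\theta_t$. Write $d=\nabla\mathcal L(\theta_t)\neq0$ and

$$
\beta=\gamma r_t=\sigma_{\min}^2(q_t-2GH\rho_2)-\sigma_{\max}^2RH .
$$

Condition (A2) says exactly that $\beta>0$, so $r_t>0$.

For $0<w\le w_t$, the point $\theta_t-\frac w\gamma d$ lies in both balls by (A1) and convexity. It lies in $Q_{q_t}(\theta_t)$ by the definition of $q_t$, and hence in $B_t$. The upper bound in Lemma 3.3 gives

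$$
\mathcal L(\theta_t)-\mathcal L\Big(\theta_t-\frac w\gamma d\Big)\ge\frac{w(2-w)}{2\gamma}\|d\|^2. \tag{7}
$$

Taking $w=w_t/2$ shows that $\mathcal L(\theta^*)\le\mathcal L(\bar\theta_{t+1})<\mathcal L(\theta_t)$. Thus $\delta_t$ is well defined and lies in $[0,1)$.

The vector $h=\bar\theta_{t+1}-\theta_t$ satisfies $\|h\|\le\rho_2$ and $|J(\theta_t)h|^2\ge q_t\|h\|^2$. The lower bound in Lemma 3.3, with $\xi=\theta_t$, therefore gives

$$
\mathcal L(\theta_t)-\mathcal L(\bar\theta_{t+1})\le-d^\top h-\frac\beta2\|h\|^2\le\frac{\|d\|^2}{2\beta}. \tag{8}
$$

The left side of (8) equals $(1-\delta_t)(\mathcal L(\theta_t)-\mathcal L(\theta^*))$. Combining (8) with (7) at $w=w_t$, and using $\beta/\gamma=r_t$, we obtain

$$
\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge r_tw_t(2-w_t)(1-\delta_t)\big(\mathcal L(\theta_t)-\mathcal L(\theta^*)\big),
$$

which is (3). $\square$
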